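# A Short Proof of Asymptotic Normality for High-Dimensional Nonparametric Local Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the central limit theorem of Huang, Jordà, Marcellino and Tornese (2026) for their cross-fitted, doubly robust local linear estimator with β-mixing data. The proof rests on one covariance inequality and two algebraic identities, and needs no big and small blocks, truncation or coupling construction. The hypotheses are the original ones, completed in four respects: the evaluation point is interior and the kernel is normalized and nondegenerate; finiteness conditions are read as uniform bounds; the leave-out average has a growing gap or a bounded regression fit; and the product-rate condition is measured conditionally on the policy variable, unless the conditional policy density is bounded. Counterexamples show that the theorem is false if any of the last three is omitted.

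**Keywords:** Local projections, double robustness, cross-fitting, local linear regression, absolute regularity.
**JEL:** C14, C32

## 1 Introduction

This paper gives a short proof of Theorem 1 of Huang et al. (2026), henceforth HJMT. Their estimator of the average structural function has two steps. The first builds the pseudo-outcome of Kennedy et al. (2017) from nuisance functions fitted on distant blocks of the sample, as in Semenova et al. (2023). The second smooths it over a $d$-dimensional policy variable by local linear regression with bandwidth $b$. The theorem asserts asymptotic normality at rate $\sqrt{Tb^d}$ under geometric β-mixing and rate conditions on the first step, even when one nuisance function is misspecified.

The customary route to such a result is long. The limit theory for local polynomials with mixing data uses truncation and big and small blocks, and ties the bandwidth to the mixing rate (Masry and Fan, 1997). The Lindeberg argument of El Machkouri (2011) removes that tie for density estimators, but needs Taylor expansions of test functions and an auxiliary sequence of lag cutoffs. The first step is then handled separately, by coupling. HJMT point to the coupling of Berbee (1987) and to classical local linear theory. The version of their paper available to me contains no proofs, so my comparison is with that description and with the published arguments just cited.

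Three observations shorten the argument.

1. The characteristic function of a dependent sum differs from its independent counterpart by at most a double sum of covariances. For kernel sums, these obey the same bound as the autocovariances. The variance calculation therefore also proves the central limit theorem.
2. The pseudo-outcome is affine in the nuisance functions, apart from one product of errors. That product needs only Markov's inequality, and the two cases of double robustness need not be separated.
3. Centering at the population local linear fit makes the summands exactly mean zero. No random bias term has to be controlled.

The individual devices have precedents. The first telescoping step in Section 2 is essentially Lemma 3 of Bardet et al. (2008). Telescoping again over the past is familiar from Rio (1997), Coulon-Prieur and Doukhan (2000) and El Machkouri (2011), and the resulting bound resembles the inequality of Newman (1980) for associated variables. The covariance lemma adapts the Hölder argument of Yoshihara (1976). The split into an oracle term, a centered term and a product of errors is standard (Kennedy et al., 2017; Chernozhukov et al., 2018). Gonçalves et al. (2026) use it with the same cross-fitting scheme for a different estimand, which converges at rate $\sqrt T$. What is offered here is the combination, which reduces the whole theorem to elementary estimates.

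One qualification is needed. Read literally, the printed theorem is false, so I prove it with the four completions listed in the abstract and collected in Assumption 5. Three of them fix matters of interpretation. The fourth, on the product-rate condition, is a correction. The conclusion, the range of bandwidths and the double robustness are unchanged.

Section 2 shows the main device in a simple case. Section 3 defines the estimator, Section 4 states the theorem, Section 5 gives the counterexamples and Section 6 concludes. The proofs are in the Appendix.

## 2 An illustrative example

Let $\zeta_1,\dots,\zeta_T$ be identically distributed real random variables, and fix $\theta\in\mathbb R$. Put

$$a_t=e^{i\theta\zeta_t}-1,\qquad \Pi_t=e^{i\theta(\zeta_1+\dots+\zeta_t)},\qquad \Pi_0=1,\qquad \varphi=\mathbb E e^{i\theta\zeta_1}.$$

For complex variables write $\operatorname{Cov}(F,G)=\mathbb E FG-\mathbb EF\,\mathbb EG$. The identity $\Pi_t=\Pi_{t-1}(1+a_t)$ gives both

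$$\mathbb E\Pi_t=\varphi\,\mathbb E\Pi_{t-1}+\operatorname{Cov}(\Pi_{t-1},a_t)\qquad\text{and}\qquad \Pi_{t-1}=1+\sum_{s<t}\Pi_{s-1}a_s .$$

Insert the second equation into the covariance in the first, and iterate using $|\varphi|\le1$:

$$\big|\mathbb E\Pi_T-\varphi^T\big|\le\sum_{1\le s<t\le T}\big|\operatorname{Cov}(\Pi_{s-1}a_s,\,a_t)\big|. \tag{1}$$

The variable $\Pi_{s-1}a_s$ depends only on dates up to $s$. Moreover, $|\Pi_{s-1}a_s|\le|\theta\zeta_s|$ and $|a_t|\le|\theta\zeta_t|$.

To see why this suffices, take a scalar policy variable $X_t$, a bounded regression error $e_t$, a bounded kernel $\kappa$ supported on $[-1,1]$, and $\zeta_t=(Tb)^{-1/2}\kappa((X_t-x)/b)\,e_t$. The product $\zeta_s\zeta_t$ vanishes unless both $X_s$ and $X_t$ lie within $b$ of $x$. With bounded densities, each covariance in (1) is thus $O((Tb)^{-1}b^2)$. By mixing it is also $O((Tb)^{-1}\beta(t-s))$. The right side of (1) is therefore at most a constant times

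$$\sum_{l\ge1}\min\{b,\ \beta(l)/b\}.$$

Each term tends to zero with $b$ and is at most $\beta(l)^{1/2}$. Under geometric mixing the sum tends to zero, so $\sum_t\zeta_t$ has the same limit law as a sum of independent copies. Unbounded errors will only change an exponent.

## 3 The estimator

Let $Z_t=(Y_t,X_t',W_t')'$ collect an outcome, a policy vector $X_t\in\mathcal X\subset\mathbb R^d$ and controls $W_t\in\mathcal W$. The sample consists of $O_t=(Y_t,\dots,Y_{t+H},X_t',W_t')'$ for $t=1,\dots,T$, with $H$ fixed. Fix a horizon $h\le H$ and drop it from the names of functions. With $Y_{t+h}(v)$ the potential outcome at policy level $v$, the target is $\phi^0(v)=\mathbb E[Y_{t+h}(v)]$.

### 3.1 Identification

**Assumption 1** (Identification).

- (a) $Y_{t+h}(v)\perp X_t\mid W_t$ for every $v\in\mathcal X$.
- (b) The conditional density $f_{X|W}$ is bounded away from zero on $\mathcal X\times\mathcal W$.
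- (c) $Y_{t+h}=Y_{t+h}(X_t)$.
- (d) $f_{X|W}$ does not depend on $t$.

As usual with a continuous treatment, these statements refer to fixed versions of the conditional laws. Define

$$\mu^0(v,w)=\mathbb E[Y_{t+h}\mid X_t=v,W_t=w],\qquad \pi^0(v,w)=\frac{f_X(v)}{f_{X|W}(v\mid w)},\qquad \varepsilon_t=Y_{t+h}-\mu^0(X_t,W_t).$$

Write $(\mathbb E_Wg)(v)=\int g(v,w)\,P_W(dw)$ for integration against the marginal law of $W_t$. A function shown without arguments is evaluated at $(X_t,W_t)$. For $\eta=(\mu,\pi)$, the pseudo-outcome is

$$Y^*_t(\eta)=(\mathbb E_W\mu)(X_t)+(Y_{t+h}-\mu)\,\pi .$$

Its dependence on $\eta$ is described by the linear map

$$L_t(g_1,g_2)=(\mathbb E_Wg_1)(X_t)-\pi^0g_1+\varepsilon_tg_2 .$$

**Proposition 1.** Under Assumption 1, and whenever the expectations exist, $\mathbb E[L_t(g_1,g_2)\mid X_t]=0$ and

$$Y_t^*(\eta)=\phi^0(X_t)+L_t(\mu-\mu^0,\pi)-(\mu-\mu^0)(\pi-\pi^0). \tag{2}$$

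### 3.2 Estimation

Split the dates into a fixed number $K$ of adjacent blocks $\mathcal N_1,\dots,\mathcal N_K$, each of length at least $\lfloor T/K\rfloor$.

**Step 1.** For each $k$, fit $\hat\eta_k=(\hat\mu_k,\hat\pi_k)$ on the observations outside blocks $k-1$, $k$ and $k+1$. The fit may use randomization independent of the data. For $t\in\mathcal N_k$, let $\mathcal M_t$ be block $k$ with $t$ and its neighboring dates removed, and set

$$\hat Y_t=\frac1{|\mathcal M_t|}\sum_{s\in\mathcal M_t}\hat\mu_k(X_t,W_s)+(Y_{t+h}-\hat\mu_k)\,\hat\pi_k .$$

**Step 2.** Let $\mathcal K(u)=\prod_{j=1}^d\kappa(u_j)$, $\mathcal K_t=\mathcal K((X_t-x)/b)$ and $\tilde X_t=(1,(X_t-x)'/b)'$. With $e_1$ the first unit vector, the local linear estimator is

$$\hat\phi(x)=e_1'\hat S^{-1}\frac1{Tb^d}\sum_{t=1}^T\mathcal K_t\tilde X_t\hat Y_t,\qquad \hat S=\frac1{Tb^d}\sum_{t=1}^T\mathcal K_t\tilde X_t\tilde X_t' .$$

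It may be defined arbitrarily when $\hat S$ is singular.

## 4 Asymptotic properties

Assumptions 1–4 restate those of HJMT, with the same numbering. Let $\mathcal B=\{v:\max_j|v_j-x_j|\le b\}$ and

$$\|g\|_{r,b}=\sup_{v\in\mathcal B}\ \mathbb E\big[|g(O_t)|^r\mid X_t=v\big]^{1/r}.$$

Fitted functions are held fixed inside this norm and inside $\mathbb E_W$.

**Assumption 2** (Data).

- (a) $(Z_t)$ is strictly stationary and β-mixing at a geometric rate.
- (b) For some $q>2$, $\mathbb E[|\varepsilon_t|^q\mid X_t,W_t]$ is bounded.

From now on, $\beta(l)$ is the total variation distance between the joint law of $(O_s)_{s\le0}$ and $(O_s)_{s\ge l}$ and the product of their laws. For $l>H$ it is at most the mixing coefficient of $(Z_t)$ at lag $l-H$, so it also decays geometrically.

**Assumption 3** (Nuisance functions). There is a nonrandom pair $\bar\eta=(\bar\mu,\bar\pi)$ such that, for every $k$:

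- (a) $\bar\mu=\mu^0$ or $\bar\pi=\pi^0$.
- (b) $\bar\mu$ and $\bar\pi$ are bounded.
- (c) $\sup_{v\in\mathcal B}\{\mathbb E_W(\hat\mu_k-\mu^0)^2\}^{1/2}(v)\,\{\mathbb E_W(\hat\pi_k-\pi^0)^2\}^{1/2}(v)=o_p((Tb^d)^{-1/2})$.
- (d) $\|\hat\mu_k-\bar\mu\|_{q,b}+\|\hat\pi_k-\bar\pi\|_{q,b}=O_p(r_T)$ for some $r_T=o(b^{d/2})$.

Write $\bar Y_t=Y_t^*(\bar\eta)$ and $\kappa_j=\int u^j\kappa(u)\,du$.

**Assumption 4** (Smoothing).

- (a) $\kappa$ is bounded, Lipschitz and supported on $[-1,1]$, with $\kappa_1=0$.
- (b) $f_X$ is positive and finite, and the joint densities $f_{X,l}$ of $(X_0,X_l)$ are finite.
- (c) $f_X$ is $C^2$ with bounded derivatives.
- (d) $\phi^0$ is $C^2$.
- (e) For some $\delta>0$, $\mathbb E[|\bar Y_t|^{2+\delta}\mid X_t=v]$ is finite for all $v$, and $\mathbb E\bar Y_t^4<\infty$.
- (f) $\sigma^2(v)=\operatorname{Var}(\bar Y_t\mid X_t=v)$ is continuous and bounded.
- (g) $b\to0$ and $Tb^d\to\infty$.

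The next assumption is not displayed in HJMT.

**Assumption 5** (Completions).

- (a) $x$ is interior to $\mathcal X$, $\kappa_0=1$ and $\kappa_2\neq0$.
- (b) The joint densities in 4(b) and the conditional moment in 4(e) are bounded for arguments near $x$, uniformly in $l\ge1$.
- (c) The sets $\mathcal M_t$ are nonrandom, with $|\mathcal M_t|\ge cT$ for some $c>0$. In addition, either (i) $|s-t|\ge\ell_T$ for all $s\in\mathcal M_t$, where $T\beta(\ell_T)\to0$, or (ii) $\max_k\sup|\hat\mu_k|=O_p(1)$.
- (d) Either $f_{X|W}(v\mid w)$ is bounded above over $w\in\mathcal W$ and $v$ near $x$, or the two expectations in 3(c) are instead taken conditionally on $X_t=v$, as they are in 3(d).

Part (a) is implicit in the formulas for the bias and variance, whose constants change at a boundary. Its kernel conditions hold for every probability density. Part (b) is the customary meaning of such finiteness conditions.

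Part (c) is needed because HJMT do not specify the neighbors of $t$. Their discussion mentions both sufficient separation in time and bounded estimators, and either one is accepted here. In (i), a large multiple of $\log T$ is enough.

Part (d) is the correction. The product of errors is averaged under the law of $W_t$ given $X_t=v$, and the marginal law need not control that average.

**Theorem 1** (Asymptotic normality). Under Assumptions 1–5,

$$\sqrt{Tb^d}\,\big(\hat\phi(x)-\phi^0(x)-B_b(x)\big)\xrightarrow{d}\mathcal N(0,V(x)),$$

where $B_b(x)$ is nonrandom and

$$B_b(x)=\frac{b^2}2\,\kappa_2\sum_{j=1}^d\frac{\partial^2\phi^0(x)}{\partial x_j^2}+o(b^2),\qquad V(x)=\frac{\sigma^2(x)}{f_X(x)}\int\mathcal K(u)^2\,du .$$

No undersmoothing is required, and $Tb^d$ may diverge arbitrarily slowly. The proof also uses less than is assumed. In 3(d), $r_T\to0$ suffices. Geometric mixing can be replaced by $\sum_l\beta(l)^{1/2-1/q}<\infty$, where $q>2$ is a moment order common to 2(b), 3(d) and 4(e). The Lipschitz condition and the fourth moment are never used, and 4(c) enters only through continuity of $f_X$ at $x$.

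## 5 Counterexamples

This section is not needed for the proof. Each example satisfies Assumptions 1–4 and all but one part of Assumption 5, and violates the conclusion of Theorem 1. Throughout, $d=1$, $H=0$ and $\phi^0=0$. The fitted functions are nonrandom, which Assumption 3 permits.

**Example 1** (Without 5(d)). Let $\varrho(v,w)$ be distance on the circle $\mathbb R/\mathbb Z$. Let $(X_t,W_t)$ be i.i.d. on $(0,1)^2$ with density $(8\varrho)^{-1/2}$, set to one on the diagonal. Both marginals are uniform, $f_{X|W}\ge1/2$ and $\pi^0\le2$. Let $Y_t$ be independent standard normal noise. Take $x=1/2$, $b=T^{-1/5}$, $\bar\eta=(0,\pi^0)$ and

$$\hat\mu=g_T,\qquad\hat\pi=\pi^0+g_T,\qquad g_T=T^{-1/8}\,\mathbf 1\{\varrho\le b\}.$$

Assumption 3(d) holds with $r_T=T^{-1/8}$. Assumption 3(c) holds because $\mathbb E_Wg_T^2=2T^{-9/20}=o(T^{-2/5})$. However, $\mathbb E[g_T^2\mid X_t]=\sqrt2\,T^{-7/20}$. The product term $(Tb)^{-1/2}\sum_t\mathcal K_t\tilde X_tg_T^2$ therefore has mean $\sqrt2\,T^{1/20}e_1$, and bounded variance by Lemma 2(a) below. The bounds on all other terms in the Appendix still apply, so $\sqrt{Tb}\,\hat\phi(x)\to-\infty$ in probability. Since $\sqrt{Tb}\,b^2=1$, no centering of order $o(b^2)$ can compensate.

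**Example 2** (Without 5(c)). Let $\mathcal M_t$ omit only the dates within a fixed distance $\ell$ of $t$. Let $X_t$ be i.i.d. uniform, $W_t=X_{t-\ell-1}$, and $Y_t$ independent standard normal noise. Take $\bar\eta=(0,1)$, $\hat\pi=1$ and $\hat\mu(v,w)=T\,\mathbf 1\{v=w\}$. Every error in 3(c) and 3(d) is zero. Yet $\hat\mu(X_t,W_{t+\ell+1})=T$, so $\hat Y_t=Y_t+T/|\mathcal M_t|$ at all but a bounded number of dates. With equal blocks, $\hat\phi(x)\to K$ in probability.

**Example 3** (Without 5(b)). In both constructions, $x=0$, $X_t$ is uniform on $(-1,1)$ and $\hat\eta=\bar\eta=(0,1)$, so that $\hat Y_t=Y_t$.

*Moments.* Let $(X_t,W_t)$ be i.i.d. uniform on $(-1,1)^2$. Set $Y_t(0)=\operatorname{sign}(W_t)$ and, for $v\ne0$,

$$Y_t(v)=|v|^{-1/4}\operatorname{sign}(W_t)\,\mathbf 1\{|W_t|\le|v|^{1/2}\}.$$

Then $\sigma^2=1$, all conditional moments are finite and $\mathbb EY_t^4=2$. For $b=T^{-3/4}$, the probability of any nonzero outcome in the window is at most $Tb^{3/2}\to0$. Hence $\hat\phi(0)=0$ with probability tending to one, although $V(0)>0$.

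*Joint densities.* Let $W_t$ be constant. Take independent i.i.d. sequences $J_t$, $I_t$, $\epsilon_t$, with $\mathbb P(J_t=j)=2^{-j}$ for $j\ge1$, $I_t$ uniform on $\{0,1\}$ and $\epsilon_t$ standard normal. Set $Y_t=\epsilon_{t-I_t}$, and draw $X_t$ uniformly from the shell $\{2^{-j}\le|v|<2^{1-j}\}$ with $j=J_{t-I_t}$. The process is 1-dependent and its joint densities are finite everywhere.

Given everything but $(\epsilon_t)$, the leading term $2(Tb)^{-1/2}\sum_t\mathcal K_tY_t$ is normal. Consecutive dates share their shell and their outcome with probability $1/4$, so its conditional variance is

$$V(0)+2b^{-1}\,\mathbb E\big[\mathbb E(\mathcal K_t\mid\text{shell})^2\big]+o_p(1).$$

The shells meeting the window have probability at most $2b$, and $\mathbb E\mathcal K_t=b/2$. By Cauchy–Schwarz the middle term is at least $1/4$, which excludes the limit $\mathcal N(0,V(0))$.

## 6 Conclusion

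Once its hypotheses are completed by Assumption 5, the HJMT limit theorem follows from elementary estimates. A single covariance inequality controls the design matrix, the first-step error, the leave-out average and the distance from the independent case. For applications, the point to retain from Example 1 is that first-step accuracy must be measured where the kernel places its weight, under the law of the controls given the policy variable.

## Appendix: Proofs

Put $\lambda=b^d$ and $n=T\lambda$. Lowering $q$ preserves 2(b) and 3(d), so take $2<q\le2+\delta$ and set $\gamma=1-2/q$. The letter $C$ denotes constants that depend neither on $T$ nor on the fitted functions, and $\|\cdot\|_r$ is the usual $L^r$ norm. For large $T$, Assumptions 1(b), 4(c) and 5(b) give

$$\mathbb P(X_t\in\mathcal B)\le C\lambda,\qquad \mathbb P(X_s\in\mathcal B,\,X_t\in\mathcal B)\le C\lambda^2\ \ (s\ne t),\qquad \pi^0\le C\ \text{ on }\mathcal B\times\mathcal W. \tag{3}$$

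Call $\omega_t$ a *local weight* if it is a nonrandom function of $X_t$, possibly depending on $T$, with $|\omega_t|\le C\,\mathbf 1\{X_t\in\mathcal B\}$. The entries of $\mathcal K_t\tilde X_t$ and $\mathcal K_t\tilde X_t\tilde X_t'$ are local weights. For any local weight,

$$\mathbb E|\omega_t\,g(O_t)|^r\le C\lambda\,\|g\|_{r,b}^r. \tag{4}$$

### A.1 Proof of Proposition 1

By Bayes' rule, the law of $W_t$ given $X_t=v$ has density $1/\pi^0(v,\cdot)$ with respect to $P_W$. Hence

$$\mathbb E[\pi^0g\mid X_t=v]=(\mathbb E_Wg)(v). \tag{5}$$

Together with $\mathbb E[\varepsilon_t\mid X_t,W_t]=0$, this gives $\mathbb E[L_t\mid X_t]=0$.

Assumptions 1(a) and 1(c) give $\mu^0(v,W_t)=\mathbb E[Y_{t+h}(v)\mid W_t]$, so $\mathbb E_W\mu^0=\phi^0$. With $g=\mu-\mu^0$,

$$Y_t^*(\eta)=\phi^0(X_t)+(\mathbb E_Wg)(X_t)+\varepsilon_t\pi-g\pi^0-g(\pi-\pi^0),$$

which is (2). ∎

By 3(a), the product in (2) vanishes at $\bar\eta$. In particular, $\mathbb E[\bar Y_t\mid X_t]=\phi^0(X_t)$.

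### A.2 Dependence

**Lemma 1.** Let $s<t$. Let $F$ be a complex function of $(O_j)_{j\le s}$ and $G$ a complex function of $O_t$, both in $L^q$. Then

$$|\operatorname{Cov}(F,G)|\le2\|F\|_q\|G\|_q\,\min\big\{\beta(t-s),\ \mathbb P(FG\ne0)+\mathbb P(F\ne0)\mathbb P(G\ne0)\big\}^\gamma .$$

*Proof.* Let $\nu$ be the joint law of $(F,G)$ minus the product of the marginal laws, so that $\operatorname{Cov}(F,G)=\int yz\,d\nu(y,z)$. The measure $|\nu|$ has mass at most $2\beta(t-s)$ and is dominated by the sum of the two laws. Hölder's inequality with exponents $q$, $q$ and $1/\gamma$ gives

$$\int|yz|\,d|\nu|\le(2\mathbb E|F|^q)^{1/q}\,(2\mathbb E|G|^q)^{1/q}\,|\nu|(yz\ne0)^\gamma .$$

Finally, $|\nu|(yz\neq0)$ is at most twice the minimum in the statement. ∎

**Lemma 2.** Let $\zeta_t=n^{-1/2}\omega_t\,g(O_t)$, where $\omega_t$ is a local weight and $g$ is a nonrandom real function that may depend on $T$.

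- (a) For every $I\subset\{1,\dots,T\}$, $\operatorname{Var}(\sum_{t\in I}\zeta_t)\le C\|g\|_{q,b}^2$.
- (b) If $\|g\|_{q,b}=O(1)$, $\mathbb E\zeta_t=0$ and $T\,\mathbb E\zeta_t^2\to\tau^2$, then $\sum_{t=1}^T\zeta_t\xrightarrow{d}\mathcal N(0,\tau^2)$.

*Proof.* Let $F_s$ be a function of $(O_j)_{j\le s}$ and $G_t$ a function of $O_t$, with $|F_s|\le|\zeta_s|$ and $|G_t|\le|\zeta_t|$. By (4), $\|\zeta_t\|_q^2\le CT^{-1}\lambda^{-\gamma}\|g\|_{q,b}^2$. Lemma 1 and (3) therefore give

$$\sum_{1\le s<t\le T}|\operatorname{Cov}(F_s,G_t)|\le C\|g\|_{q,b}^2\,\chi_T,\qquad \chi_T=\sum_{l\ge1}\min\{\lambda,\ \beta(l)/\lambda\}^\gamma . \tag{6}$$

Each term of $\chi_T$ tends to zero and is at most $\beta(l)^{\gamma/2}$, which is summable. Hence $\chi_T\to0$.

For (a), apply (6) with $F_s=\zeta_s$ and $G_t=\zeta_t$, and note that $T\,\mathbb E\zeta_t^2\le C\|g\|_{q,b}^2$ by (4).

For (b), fix $\theta\ne0$ and apply (6) with $F_s=\Pi_{s-1}a_s/\theta$ and $G_t=a_t/\theta$, in the notation of Section 2. By (1), $\mathbb E\Pi_T-\varphi^T\to0$. Now $\varphi^T$ is the characteristic function of a sum of $T$ independent copies of $\zeta_1$. These are centered, their total variance tends to $\tau^2$, and $T\,\mathbb E|\zeta_1|^q\le Cn^{1-q/2}\to0$ by (4). Lyapunov's theorem gives $\varphi^T\to e^{-\theta^2\tau^2/2}$, and Lévy's continuity theorem finishes the proof. ∎

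**Lemma 3.** Let $I$ be an interval of dates and $J$ a set of dates at distance at least $l\ge1$ from $I$. The joint law of $(O_t)_{t\in I}$ and $(O_t)_{t\in J}$ is within $3\beta(l)$ of the product of their laws in total variation.

*Proof.* Split $J$ into its parts before and after $I$, marked $-$ and $+$. In the list

$$P_{-,I,+},\qquad P_{-,I}\otimes P_+,\qquad P_-\otimes P_I\otimes P_+,\qquad P_{-,+}\otimes P_I,$$

consecutive laws are within $\beta(l)$ of each other, by the definition of $\beta$. ∎

### A.3 The first step is negligible

**Lemma 4.** For every local weight, $n^{-1/2}\sum_{t=1}^T\omega_t(\hat Y_t-\bar Y_t)\xrightarrow{p}0$.

*Proof.* Suppose first that 5(c)(i) holds. Since $K$ is fixed, it suffices to treat the sum $R$ over one block $\mathcal N_k$. Drop the index $k$ and put

$$\Delta=\|\hat\mu-\bar\mu\|_{q,b}+\|\hat\pi-\bar\pi\|_{q,b},\qquad \rho=\|(\hat\mu-\mu^0)(\hat\pi-\pi^0)\|_{1,b}.$$

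By 3(d), $\Delta=o_p(1)$. By Cauchy–Schwarz, 3(c) and 5(d), $\sqrt n\,\rho=o_p(1)$. In the first case of 5(d), this uses that the density $1/\pi^0=f_{X|W}/f_X$ is bounded on $\mathcal B\times\mathcal W$.

By Lemma 3, making the block independent of its training data changes any probability by at most $3\beta(\lfloor T/K\rfloor)\to0$, and leaves both marginal laws intact. So assume they are independent, and condition on the training data and the randomization. The fitted functions are now nonrandom, while the block keeps its original law. Work on the event $\Delta\le1$, whose probability tends to one.

Subtracting (2) at $\bar\eta$ from (2) at $\hat\eta$ gives

$$\hat Y_t-\bar Y_t=L_t(\hat\mu-\bar\mu,\ \hat\pi-\bar\pi)-(\hat\mu-\mu^0)(\hat\pi-\pi^0)+D_t(X_t),$$

where $D_t(v)=|\mathcal M_t|^{-1}\sum_{s\in\mathcal M_t}\hat\mu(v,W_s)-(\mathbb E_W\hat\mu)(v)$. Write $R=R_1-R_2+R_3$ accordingly. By (3) and (5), every function $g$ of $(v,w)$ satisfies

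$$(\mathbb E_W|g|^q)(v)\le C\|g\|_{q,b}^q\qquad\text{for }v\in\mathcal B. \tag{7}$$

*The linear term.* By (7), Jensen's inequality, (3) and 2(b), $\|L_t(\hat\mu-\bar\mu,\hat\pi-\bar\pi)\|_{q,b}\le C\Delta$. Proposition 1 gives $\mathbb ER_1=0$, so Lemma 2(a) gives $\mathbb ER_1^2\le C\Delta^2$.

*The product.* By (4), $\mathbb E|R_2|\le Cn^{-1/2}T\lambda\rho=C\sqrt n\,\rho$.

*The leave-out average.* Fix $v\in\mathcal B$. By 3(b) and (7), $\|\hat\mu(v,W_s)\|_q\le C$. Since $D_t(v)$ is a centered average of at least $cT$ terms, Lemma 1 gives

$$\mathbb ED_t(v)^2\le CT^{-1}\Big(1+\sum_{l\ge1}\beta(l)^\gamma\Big)\le CT^{-1}.$$

If $X_t$ were independent of $(W_s)_{s\in\mathcal M_t}$, it would follow that $\mathbb E|\omega_tD_t(X_t)|\le C\lambda T^{-1/2}$. By Lemma 3 with $I=\{t\}$, imposing this independence changes the mean of a $[0,1]$-valued variable by at most $3\beta(\ell_T)$. As $y\mapsto1\wedge|y|$ is subadditive,

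$$\mathbb E(1\wedge|R_3|)\le\sum_{t\in\mathcal N_k}\mathbb E\big(1\wedge n^{-1/2}|\omega_tD_t(X_t)|\big)\le3T\beta(\ell_T)+C\sqrt\lambda .$$

Together, the three bounds show that the conditional mean of $1\wedge|R|$ is $o_p(1)$. Bounded convergence gives $R\xrightarrow{p}0$.

Under 5(c)(ii), delete from each $\mathcal M_t$ the dates within $\sqrt T$ of $t$. This changes $\hat Y_t$ by $O_p(T^{-1/2})$ uniformly in $t$. Since $\sum_t|\omega_t|=O_p(n)$, it changes the normalized sum by $O_p(\sqrt\lambda)$. The reduced sets satisfy 5(c)(i), because summability of the nonincreasing sequence $\beta(l)^{\gamma/2}$ implies $\beta(l)=o(l^{-2})$. ∎

### A.4 Proof of Theorem 1

*Design matrix.* Write $\tilde u=(1,u')'$. A change of variables gives

$$S_b:=\mathbb E\hat S=\int\mathcal K(u)\,\tilde u\tilde u'f_X(x+bu)\,du\ \longrightarrow\ S:=f_X(x)\operatorname{diag}(1,\kappa_2I_d),$$

and $S$ is invertible. By Lemma 2(a) with $g=1$, each entry of $\hat S$ has variance $O(1/n)$. Hence $e_1'\hat S^{-1}\xrightarrow{p}e_1'/f_X(x)$.

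*Centering.* For large $T$, define the nonrandom vector $\alpha_b$ by

$$\mathbb E\big[\mathcal K_t\tilde X_t(\bar Y_t-\tilde X_t'\alpha_b)\big]=0, \tag{8}$$

and put $B_b(x)=e_1'\alpha_b-\phi^0(x)$. Let $\alpha^0=(\phi^0(x),\,b\nabla\phi^0(x)')'$. Since $\mathbb E[\bar Y_t\mid X_t]=\phi^0(X_t)$, Taylor's theorem gives

$$\begin{aligned}\alpha_b-\alpha^0&=S_b^{-1}\int\mathcal K(u)\,\tilde u\,\{\phi^0(x+bu)-\tilde u'\alpha^0\}f_X(x+bu)\,du\\&=\frac{b^2}2\,f_X(x)\,S^{-1}\int\mathcal K(u)\,\tilde u\;u'\nabla^2\phi^0(x)u\,du+o(b^2).\end{aligned}$$

The first coordinate is the stated expansion of $B_b(x)$. It also follows that $\phi^0(X_t)-\tilde X_t'\alpha_b=O(b^2)$ uniformly on $\{X_t\in\mathcal B\}$.

*Limit law.* Put $g(O_t)=\bar Y_t-\tilde X_t'\alpha_b$. By the definition of $\hat\phi$ and Lemma 4,

$$\sqrt n\,\big(\hat\phi(x)-\phi^0(x)-B_b(x)\big)=e_1'\hat S^{-1}\Big\{n^{-1/2}\sum_{t=1}^T\mathcal K_t\tilde X_t\,g(O_t)+o_p(1)\Big\}.$$

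The summands have mean zero by (8), and $\|g\|_{q,b}=O(1)$ by 4(e) and 5(b). By Lemma 2(a), every coordinate of the normalized sum is $O_p(1)$. The right side therefore equals

$$\frac1{f_X(x)}\,n^{-1/2}\sum_{t=1}^T\mathcal K_t\,g(O_t)+o_p(1).$$

Finally,

$$\lambda^{-1}\mathbb E[\mathcal K_t^2g(O_t)^2]=\int\mathcal K(u)^2\{\sigma^2(x+bu)+O(b^4)\}f_X(x+bu)\,du\ \longrightarrow\ \sigma^2(x)f_X(x)\int\mathcal K(u)^2\,du .$$

Lemma 2(b) and Slutsky's theorem give the limit $\mathcal N(0,V(x))$. ∎
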